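# Balancing max-min fairness and throughput when commodities can misreport their demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hybrid algorithm of Danna, Mandal and Singh maximizes throughput while guaranteeing each commodity a fraction $q$ of its max-min fair rate. We ask whether this guarantee can be offered without rewarding false demands. We consider splittable flows, static demands and no payments. A rule is $\theta$-honest if a true report secures a fraction $\theta$ of the useful bandwidth that any report can secure. For $k\ge2$ commodities and $0<q\le\theta\le1$, we prove that the largest fraction of the optimal throughput that can be guaranteed on all directed networks is exactly $1-\theta+(\theta-q)(1-q)^{k-2}$. For strategyproof rules this is $(1-q)^{k-1}$, against $1-q$ for the hybrid algorithm. We also prove a result for every fixed network. As the number of commodities per source-destination pair grows, the hybrid algorithm with parameter $\theta$ and fixed tie-breaking has asymptotically the best worst-case throughput among these rules, however small the fixed $q>0$ is. In this limit, no strategyproof rule with a positive fairness guarantee has a better worst case than max-min fairness itself. Finally, a small change to the hybrid algorithm makes it strategyproof and keeps the factor $1-q$, if its per-commodity guarantee is weakened to a leximin one.**

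## I. Introduction

A traffic engineering system divides the capacity of a network among commodities. Max-min fairness [1] protects the commodities with the smallest rates, but it can cost much throughput [2]. Danna, Mandal and Singh [3] proposed a compromise: the operator promises every commodity a fraction $q$ of its max-min fair rate, and maximizes throughput subject to these promises.

In the following, the network is known to the operator, but each demand is known only to the owner of the commodity. The owner reports a number. It values bandwidth up to its true demand and is indifferent to any excess. There are no payments.

The two ends of the compromise behave well in this setting. Neither max-min fairness nor throughput maximization with fixed tie-breaking rewards a false report. In between, a commodity that is promised a tenth of its fair rate has a reason to ask for ten times its need. We study whether this defect is particular to the algorithm of [3] or is inherent in the promise, and how much throughput its removal costs.

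Incentives in fair allocation have a long history. Max-min fairness is strategyproof on one link [4], where many other strategyproof rules are known [5]. It is group strategyproof in bipartite flow networks [6]. For multi-resource allocation [7], no strategyproof rule improves on the trivial worst-case welfare ratio [8]. The closest result that we know is by Lou and Luo [9]. With three or more resources, strategyproofness and an equal-split guarantee force the trivial ratio, even relative to the best fair allocation. In these multi-resource results the private information is the mix of resources that a user needs, and the guaranteed share does not depend on the other reports. Here only the volume is private, so strategyproofness alone costs nothing, but each guaranteed share depends on all the reports. Approximate honesty is commonly measured by the incentive ratio [10], which is our $1/\theta$. It was bounded for max-min fairness with time-varying demands in [11]. Later work on the algorithms of [3], such as [12], concentrates on speed. We know of no earlier study of the incentives created by its per-commodity promise.

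We obtain four results.

- With fixed tie-breaking, the hybrid algorithm is exactly $q$-honest. On every fixed network, as the number of commodities per source-destination pair grows, its worst-case throughput becomes optimal among rules that are equally honest, even if they promise a much smaller positive fraction of the fair rates.
- For every number of commodities, we determine the exact worst-case trade-off between fairness, honesty and throughput over all directed networks. We give a polynomial algorithm that attains it.
- Strategyproof rules under which no commodity can help another for free are weaker still. Their best guarantee over all networks lies between $1-kq$ and $\max\{0,1-(k-2)q\}$.
- If each commodity is promised its fair share of a fraction of the network, instead of a fraction of its fair share, then strategyproofness is compatible with a fraction $1-q$ of the optimal throughput.

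Section II sets up the model. Section III analyzes the hybrid algorithm, Section IV derives the exact trade-off, and Section V treats collusion and the modified promise. Section VI gives numerical examples and Section VII lists open questions.

## II. Standard notions and properties of max-min fairness

### A. Allocation rules

A network is a directed graph with arc capacities and $k$ commodities. Each commodity has a source, a destination and a set of allowed paths, either all paths or a precomputed list. We assume that each commodity can carry some positive flow.

Let $F\subset\mathbb R_+^k$ be the set of rate vectors that can be routed. It is a polytope, and it is closed under lowering coordinates. Call a vector $a\ge0$ *valid* if $a\cdot x\le1$ for all $x\in F$. A vector $x\ge 0$ is then in $F$ exactly when $a\cdot x\le1$ for every valid $a$.

We write $|x|=\sum_d x_d$. Inequalities, minima and maxima of vectors are taken coordinatewise. For a set $G\subset\mathbb R_+^k$ and a demand vector $D\geq 0$, let $G[D]=\{x\in G:x\le D\}$. The vector $(D'_d,D_{-d})$ is $D$ with coordinate $d$ replaced by $D'_d$. The demand $\infty$ stands for a fixed number larger than every coordinate of every vector in $F$.

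Let $K$ be a nonempty compact convex set. A point $x\in K$ is *max-min fair* if, whenever $y\in K$ and $y_d>x_d$, there is a $j$ with $x_j\le x_d$ and $y_j<x_j$. This point exists, is unique, and is the leximin maximum of $K$ [13]. We denote it by $\mathrm{MMF}(K)$. Let $\mathrm{Opt}(K)$ be the point that maximizes $(|x|,x_1,\dots,x_k)$ lexicographically. We set
$$X^{MMF}(D)=\mathrm{MMF}(F[D]),\qquad T_{opt}(D)=|\mathrm{Opt}(F[D])|.$$

A *rule* maps each $D$ to an allocation $X(D)\in F[D]$. It may be tailored to the network, and its running time is not restricted.

- The *guarantee* of a rule is $\inf_{D\neq0}|X(D)|/T_{opt}(D)$.
- A rule is *$q$-fair* if $X(D)\ge qX^{MMF}(D)$ for all $D$.
- A rule is *$\theta$-honest* if, for all $D$, $d$ and $D'_d$,
$$X_d(D)\ge\theta\min\{D_d,\;X_d(D'_d,D_{-d})\}.\tag{1}$$
It is *strategyproof* if it is 1-honest.
- A rule is *stable* if $X(D'_d,D_{-d})=X(D)$ whenever $X_d(D)<D_d$ and $D'_d\ge X_d(D)$.

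A stable rule is strategyproof. A satisfied commodity has nothing to gain, and an unsatisfied one either changes nothing or asks for less than it had. The next lemma is the familiar fact that optimizing a fixed order is truthful; compare [5], [14].

*Lemma 1:* Let $G\subset\mathbb R^k_+$ be compact and convex. The maps $D\mapsto\mathrm{MMF}(G[D])$ and $D\mapsto\mathrm{Opt}(G[D])$ are stable wherever they are defined.

*Proof:* Let $x$ be the output at $D$. Suppose that $x_d<D_d$ and $D'_d\ge x_d$, and let $D'=(D'_d,D_{-d})$. Then $x\in G[D']$. If $x$ is not the output at $D'$, some $y\in G[D']$ violates the condition that defines the output. Given $x$, a violation depends only on the signs of linear functions of $y-x$. So $x+\epsilon(y-x)$ also violates the condition. For small $\epsilon>0$ this point is in $G[D]$, a contradiction. ■

### B. Fair shares

The *fair share* of commodity $d$ is the fair rate that it would get with an unlimited demand:
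$$m_d=X^{MMF}_d(\infty,D_{-d}).$$
It does not depend on $D_d$.

*Lemma 2:* Let $x=X^{MMF}(D)$.

(a) $x_d=\min\{D_d,m_d\}$ for every $d$.

(b) If $t\ge 0$ and $\min\{t\mathbf 1,D\}\in F$, then $x\ge\min\{t\mathbf 1,D\}$.

(c) For every valid $a$ and every $d$,
$$a_dm_d+\sum_{j\ne d:\ x_j\le x_d}a_jx_j\le1.$$

*Proof:* Let $y=X^{MMF}(\infty,D_{-d})$, so that $y_d=m_d<\infty$.

(a) If $D_d\ge m_d$, Lemma 1 gives $x=y$. If $D_d<m_d$ and $x_d<D_d$, Lemma 1 again gives $x=y$, which is absurd. So $x_d=D_d$ when $D_d<m_d$.

(b) Let $w=\min\{t\mathbf1,D\}$ and suppose that $w_i>x_i$. Fairness of $x$ gives a $j$ with $w_j<x_j\le x_i<t$. But $x_j<t$ and $x_j\le D_j$ imply $x_j\le w_j$, a contradiction.

(c) Since $a\cdot y\le1$, it suffices to show that $y_j\ge x_j$ whenever $x_j\le x_d$. This is clear if $x=y$, so assume $x_d=D_d<y_d$. Suppose that the claim fails. Among all $j$ with $y_j<x_j$, choose one with the smallest $y_j$. Then $y_j<x_d$.

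The vector $x$ is feasible for the demands $(\infty,D_{-d})$, and $x_j>y_j$. Fairness of $y$ therefore gives an $i$ with $x_i<y_i\le y_j$. In particular $i\ne d$. Let $\hat y$ be $y$ with coordinate $d$ lowered to $x_d$. Then $\hat y\in F[D]$ and $\hat y_i>x_i$. Fairness of $x$ gives an $l$ with $\hat y_l<x_l\le x_i$. We have $l\ne d$, so $y_l<x_l$ and $y_l<y_j$. This contradicts the choice of $j$. ■

## III. Honesty of the hybrid algorithm

### A. Gain from a false report

With ties broken in a fixed order, the hybrid algorithm of [3] is the rule
$$H^q(D)=\mathrm{Opt}\big(\{x\in F[D]:x\ge qX^{MMF}(D)\}\big).$$
Its guarantee is at least $1-q$, because the point $qX^{MMF}(D)+(1-q)\mathrm{Opt}(F[D])$ satisfies its constraints.

*Theorem 1:* For $0<q\le1$, the rule $H^q$ is $q$-honest on every network. There is a network with three commodities on which it is not $\theta$-honest for any $\theta>q$.

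*Proof:* Let $D_d$ be the true demand and $D'_d$ the report. If $\min\{D_d,D'_d\}\le m_d$, the useful bandwidth after the report is at most $\min\{D_d,m_d\}$. By Lemma 2(a), the true report secures a fraction $q$ of this amount.

If both numbers exceed $m_d$, then $X^{MMF}$ is the same for both reports, by Lemma 1. The two outputs then have the form $\mathrm{Opt}(G[\cdot])$ for the same set $G=\{x\in F:x\ge qX^{MMF}(D)\}$. By Lemma 1, the false report gains nothing.

For the second claim, take two unit arcs in series, each with a one-arc commodity of unlimited demand. A third commodity uses both arcs. The hybrid algorithm gives it exactly its promised rate. With demand $q/2$ it receives $q^2/2$, and by reporting $1/2$ it receives $q/2$. ■

Among $q$-fair rules, $H^q$ has the largest throughput on every demand vector. Requiring $\theta$-honesty with $\theta\le q$ therefore costs nothing, and from now on we assume $0<q\le\theta\le1$.

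### B. Bandwidth that an honest rule must concede

Define the *floors*
$$L_d(D)=\max\big\{\,q\min\{D_d,m_d\},\ \ \theta\min\{D_d,qm_d\}\,\big\}.\tag{2}$$

*Lemma 3:* Every $q$-fair $\theta$-honest rule satisfies $X(D)\ge L(D)$. Conversely, $L$ is itself a $q$-fair $\theta$-honest rule.

*Proof:* Fairness forces the first term of (2). A commodity that reports $\infty$ must receive at least $qm_d$, so (1) forces the second term.

Conversely, $qX^{MMF}\le L\le X^{MMF}$, so $L$ is a $q$-fair rule. No report makes $L_d$ larger than $qm_d$. The second term of (2) therefore implies (1). ■

In particular, a commodity with $D_d\le qm_d$ must receive a fraction $\theta$ of its demand, whatever $q$ is.

### C. Optimality on every network with many commodities

Fix a network with $r$ source-destination pairs and their allowed paths. Let $\bar F\subset\mathbb R_+^r$ be its set of routable vectors. Now let each pair carry $n\ge2$ commodities. An allocation $x$ is routable exactly when its vector of pair totals $\sigma(x)$ is in $\bar F$.

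For $z\in\bar F$, a nonzero $E\ge z$ and $0\le s\le1$, define
$$T_s(z,E)=\max\{|y|:y\in\bar F,\ sz\le y\le E\},\qquad h(s)=\inf_{z,E}\frac{T_s(z,E)}{T_0(z,E)}.$$
The function $h$ depends only on $\bar F$. Let $\lambda$ be the largest coordinate of a vector in $\bar F$, and let $\tau>0$ be the largest number with $\tau\mathbf1\in\bar F$.

*Theorem 2:* Let $0<q\le\theta\le1$ and $\epsilon_n=2\lambda/(\tau q(n-1))$.

(a) The rule $H^\theta$ is $q$-fair and $\theta$-honest, and its guarantee is at least $h(\theta)$.

(b) If $\epsilon_n<1$, every $q$-fair $\theta$-honest rule has guarantee at most $h((1-\epsilon_n)\theta)$. This bound tends to $h(\theta)$ as $n\to\infty$.

*Proof:* (a) Fairness follows from $\theta\geq q$, and honesty from Theorem 1. Given $D\neq 0$, put $E=\sigma(D)$ and $z=\sigma(X^{MMF}(D))$. Any $y\in\bar F$ with $\theta z\le y\le E$ can be divided among the commodities of each pair so that commodity $d$ receives between $\theta X^{MMF}_d(D)$ and $D_d$. Hence $|H^\theta(D)|\ge T_\theta(z,E)$, while $T_{opt}(D)=T_0(z,E)$.

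(b) Fix $z$ and $E$, and write $\epsilon=\epsilon_n$. In pair $i$, give $n-1$ *small* commodities the demand $(1-\epsilon)z_i/(n-1)$. Give the last commodity the demand $E_i-(1-\epsilon)z_i$. Then $\sigma(D)=E$.

Let $t=\epsilon\tau/2$ and let $d$ be small. The pair totals of $\min\{t\mathbf1,(\infty,D_{-d})\}$ are at most
$$(1-\epsilon)z+2t\mathbf 1=(1-\epsilon)z+\epsilon\tau\mathbf1\in\bar F.$$
Lemma 2(b) gives $m_d\ge t$. Moreover $D_d\le\lambda/(n-1)=qt$. By Lemma 3, every small commodity receives at least $\theta D_d$. Thus $\sigma(X(D))\ge(1-\epsilon)\theta z$, and so $|X(D)|\le T_{(1-\epsilon)\theta}(z,E)$. Dividing by $T_0(z,E)$ and taking the infimum gives the bound.

For fixed $z$ and $E$, compactness shows that $T_s(z,E)$ decreases to $T_\theta(z,E)$ as $s$ increases to $\theta$. Exchanging the two infima shows that $h(s)$ decreases to $h(\theta)$. ■

The limit $h(\theta)$ does not depend on $q$. With many commodities, the worst-case throughput is set by the honesty requirement, and the hybrid algorithm supplies a fraction $\theta$ of the fair rates at no further cost. The case $\theta=1$ deserves its own statement.

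*Corollary 1:* Fix a network and $q>0$. As $n\to\infty$, the best guarantee of a strategyproof $q$-fair rule and the guarantee of max-min fairness have the same limit.

This is in sharp contrast with $q=0$, where $\mathrm{Opt}(F[D])$ is strategyproof and has guarantee 1.

## IV. Exact trade-off for a given number of commodities

### A. An honest algorithm

For $k\ge2$, let
$$p=1-\theta+(\theta-q)(1-q)^{k-2},\tag{3}$$
with the convention $0^0=1$.

The obvious approach is to allocate the floors and then maximize throughput in the remaining capacity. Its difficulty is that a report also changes the floors of the other commodities, and with them the remaining capacity. We instead maximize throughput in a fixed copy of the network scaled by $p$. Each commodity then receives the larger of its two allocations. Fig. 1 gives the outline. The work consists of $k$ max-min fair computations and one lexicographic throughput maximization, all of which take polynomial time.

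**Fig. 1. A $q$-fair and $\theta$-honest algorithm.**

> **for** each commodity $d$ **do**
> &emsp;Compute the fair share $m_d\leftarrow X^{MMF}_d(\infty,D_{-d})$
> &emsp;Compute the floor $L_d$ from (2)
> **end for**
> Multiply all capacities by $p$ and maximize throughput: $Y\leftarrow\mathrm{Opt}((pF)[D])$
> Return $X\leftarrow\max\{L,Y\}$

It is not obvious that the output can be routed, because the fair shares $m_d$ need not be feasible together. The next lemma shows that the floors always leave enough room.

*Lemma 4:* For every valid $a$ and every set $S$ of $s\ge1$ commodities,
$$\sum_{d\in S}a_dL_d(D)\le\theta-(\theta-q)(1-q)^{s-1}.$$

*Proof:* Let $x=X^{MMF}(D)$. Number the members of $S$ so that $x_1\le\dots\le x_s$, and put
$$w_d=a_dx_d,\qquad R_d=1-\sum_{j<d}w_j,\qquad v_d=\min\{w_d,qR_d\}.$$
Lemma 2(c) gives $a_dm_d\le R_d$. Lemma 2(a) gives $\min\{D_d,qm_d\}=\min\{x_d,qm_d\}$. Therefore
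$$a_dL_d\le\max\{qw_d,\theta v_d\}\le qw_d+(\theta-q)v_d,$$
where the last step uses $v_d\le w_d$.

We apply this bound for $d<s$. For the last member we use $a_sL_s\le qa_sm_s\le qR_s$. Since $\sum_{d<s}w_d+R_s=1$, we obtain
$$\sum_{d\in S}a_dL_d\le q+(\theta-q)\sum_{d<s}v_d.\tag{4}$$

Next, $v_d\le qR_d\le q\big(1-\sum_{j<d}v_j\big)$, so
$$1-\sum_{j\le d}v_j\ge(1-q)\Big(1-\sum_{j<d}v_j\Big).$$
By induction, $\sum_{d<s}v_d\le1-(1-q)^{s-1}$. Substituting in (4) proves the lemma. ■

*Theorem 3:* Let $k\ge2$ and $0<q\le\theta\le1$. On every network with $k$ commodities, the algorithm of Fig. 1 is a $q$-fair $\theta$-honest rule with guarantee at least $p$.

*Proof:* Clearly $X\le D$. To show that $X\in F$, let $S=\{d:L_d>Y_d\}$. If $S$ contains every commodity, then $X=L\in F$. If $S$ is empty, then $X=Y\in F$. Otherwise $1\le|S|\le k-1$, and for every valid $a$, Lemma 4 gives
$$a\cdot X\le\sum_{d\in S}a_dL_d+a\cdot Y\le(1-p)+p=1.$$

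The rule is $q$-fair because $X\ge L$. Both $L$ and $Y$ satisfy (1), by Lemmas 3 and 1. Writing primes for the values after a report $D'_d$, we get
$$X_d\ge\theta\max\big\{\min\{D_d,L'_d\},\min\{D_d,Y'_d\}\big\}=\theta\min\{D_d,X'_d\}.$$

Finally, $p\,\mathrm{Opt}(F[D])\in(pF)[D]$, so $|X|\ge|Y|\ge p\,T_{opt}(D)$. ■

### B. A matching network

Let $n_1,\dots,n_c$ be positive integers, each dividing the next. The *ladder* with these parameters is built as follows.

1. Take a directed path that contains $n_c$ unit arcs, with an arc of unlimited capacity between any two consecutive ones.
2. For each $d$, divide the unit arcs into $n_d$ consecutive *$d$-blocks* of equal length.
3. Add a node $\mathrm{in}_d$ with an unlimited arc to the start of each $d$-block. Add a node $\mathrm{out}_d$ with an unlimited arc from the end of each $d$-block.

For $j\le d$, the end of a $j$-block is also the end of a $d$-block. Hence every path from $\mathrm{in}_d$ to $\mathrm{out}_j$ uses at least $n_c/n_d$ unit arcs.

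Let commodity $d$ go from $\mathrm{in}_d$ to $\mathrm{out}_d$, with all paths allowed. Then
$$F=\Big\{x\ge0:\sum_d x_d/n_d\le1\Big\}.\tag{5}$$
The inequality is necessary because the unit arcs have total capacity $n_c$. It is sufficient because each commodity can be spread evenly over its blocks.

*Theorem 4:* Let $k\ge2$, $0<q\le\theta\le1$ and $\epsilon>0$. There is a network with $k$ commodities on which every $q$-fair $\theta$-honest rule has guarantee at most $p+\epsilon$.

*Proof:* Take an integer $M\ge2$ and the ladder with $n_d=M^{d-1}$ for $d=1,\dots,k$. Put $\eta=1-1/M$ and $u=q\eta$. Note that $n_d\sum_{j\ge d}1/n_j\le1/\eta$. Choose the demands
$$D_d=n_d\,u(1-u)^{d-1}\quad(d\le k-2),\qquad D_{k-1}=D_k=\infty.$$

Fix $d\le k-1$ and let $t=\eta n_d(1-u)^{d-1}$. Then
$$\sum_{j<d}\frac{D_j}{n_j}+t\sum_{j\ge d}\frac1{n_j}\le\big(1-(1-u)^{d-1}\big)+(1-u)^{d-1}=1.$$
By (5) and Lemma 2(b), $m_d\ge t$. Hence $qm_d\ge n_du(1-u)^{d-1}$.

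Lemma 3 now gives $X_d\ge\theta D_d$ for $d\le k-2$, and $X_{k-1}\ge n_{k-1}u(1-u)^{k-2}$. By (5),
$$\frac{X_k}{n_k}\le1-\theta\big(1-(1-u)^{k-2}\big)-u(1-u)^{k-2}=1-\theta+(\theta-u)(1-u)^{k-2}.$$
The other commodities carry at most $n_{k-1}=n_k/M$ in total, and $T_{opt}(D)=n_k$. So the guarantee is at most
$$1-\theta+(\theta-u)(1-u)^{k-2}+1/M,$$
which tends to $p$ as $M\to\infty$. ■

*Corollary 2:* Over all directed networks with $k\ge2$ commodities, the best guarantee of $q$-fair $\theta$-honest rules is exactly (3), for $0<q\le\theta\le1$. For strategyproof rules it is exactly $(1-q)^{k-1}$.

The ladders used here have exponentially many arcs in $k$. On a small network, Theorem 2 is the more informative bound.

The upper bounds of Theorems 2 and 4 also apply to randomized rules that are $q$-fair with probability one and satisfy (1) in expectation. The proof of Lemma 3 shows that the expected allocation of such a rule is at least $L(D)$, and the expected allocation lies in $F[D]$. The two proofs use nothing else about the rule.

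## V. Rules that resist collusion

### A. Limits of stable rules

Consider a strategyproof rule, a commodity with $X_d(D)<D_d$, and a report $D'_d\ge X_d(D)$. Applying (1) in both directions shows that $d$ receives the same rate with either report. If the rule is not stable, some such change of report alters the rate of another commodity. In one of the two directions, $d$ then helps that commodity at no cost to itself. Stability is therefore strategyproofness together with non-bossiness [15], and it is a minimal protection against collusion.

*Theorem 5:* Let $k\ge3$ and $0<q\le1$.

(a) If $kq<1$, every network with $k$ commodities has a stable $q$-fair rule with guarantee at least $1-kq$.

(b) For every $\epsilon>0$, there is a network with $k$ commodities on which every stable $q$-fair rule has guarantee at most $\max\{0,1-(k-2)q\}+\epsilon$.

*Proof:* (a) Let $\lambda_d=\max\{x_d:x\in F\}$ and $Z_d=\min\{D_d,q\lambda_d\}$. Let $Y=\mathrm{Opt}(((1-kq)F)[D])$, and return $\max\{Z,Y\}$. For valid $a$ we have $a_d\lambda_d\le1$, so $a\cdot Z+a\cdot Y\le kq+(1-kq)=1$. The output is therefore feasible. It is $q$-fair because $Z\ge qX^{MMF}$, and its throughput is at least $|Y|\ge(1-kq)T_{opt}$. Both $Z$ and $Y$ are stable, and it follows from the definition that their maximum is stable.

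(b) Let $N=k-2$ and number the commodities $0,\dots,N+1$. For an integer $M\ge3$, put $n_i=M^{N+i}$ for $1\le i\le N+1$. Put $\delta_i=M^{-i}$ for $1\le i\le N$, and $\delta_{N+1}=1$. We first build a network whose set $F$ is described by $x\ge 0$ and
$$\sum_{i=1}^{N+1}x_i/n_i\le1,\tag{6}$$
$$x_0+\delta_ix_i/n_i\le1\qquad(1\le i\le N+1).\tag{7}$$

Take the ladder with parameters $n_1,\dots,n_{N+1}$, and a separate directed path from the source of commodity 0 to its destination. This path consists of sections $1,\dots,N+1$, in this order. Section $i$ contains $n_i/\delta_i$ unit arcs, and consecutive unit arcs of the path are separated by unlimited arcs. For each unit arc of section $i$, add an unlimited arc from $\mathrm{out}_i$ to its tail, and one from its head to a new node $t_i$. Commodity $i\geq 1$ goes from $\mathrm{in}_i$ to $t_i$.

Commodity 0 must use the whole path. Commodity $i$ must leave the ladder at some $\mathrm{out}_j$ with $j\le i$, and must use a unit arc of section $i$. Counting capacity gives (6) and (7). Spreading each commodity evenly shows that these inequalities are sufficient.

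Now take a stable $q$-fair rule with guarantee $\rho\ge3/M$. Let $X$ be its output when all demands are $\infty$. We have $T_{opt}\ge n_{N+1}$, and commodities $0,\dots,N$ carry at most $1+n_N\le2n_{N+1}/M$ in total. Hence
$$X_{N+1}/n_{N+1}\ge\rho-2/M\ge1/M.\tag{8}$$
By (7), $X_0\le1-1/M$. By stability, the output remains $X$ when $D_0$ is lowered to $1-\delta_i$, for any $1\le i\le N$.

Fix such an $i$, and let $x$ be the max-min fair allocation for this demand vector. Since $1/n_j\le\delta_i$ for all $j$, the vector $(1-\delta_i)\mathbf 1$ is in $F$. By Lemma 2(b), $x_0=1-\delta_i\le x_i$. Then (7) gives $x_j/n_j\le M^{j-i}$ for $1\le j<i$.

Because $x$ is max-min fair, coordinate $i$ of $w=\min\{x,x_i\mathbf1\}$ cannot be increased within $F$. So either the $i$-th inequality of (7) or inequality (6) is tight at $w$. In the first case $x_i=n_i$. In the second case
$$1\le\frac1{M-1}+\frac{x_i}{n_i}\cdot\frac M{M-1}.$$
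In both cases $x_i/n_i\ge1-2/M$.

Fairness thus gives $X_i/n_i\ge q(1-2/M)$ for all $1\le i\le N$, in the single allocation $X$. By (6) and (8),
$$\rho\le1-Nq(1-2/M)+2/M.$$
Every stable $q$-fair rule therefore has guarantee below $3/M$ or at most this quantity. Taking $M$ large proves the claim. ■

### B. A fair share of a fraction of the network

The preceding limits concern the commodity-by-commodity promise $X\ge qX^{MMF}(D)$. They disappear if we scale the network before computing the fair allocation, instead of scaling the allocation afterwards. Define
$$f(D)=\mathrm{MMF}((qF)[D])=qX^{MMF}(D/q),$$
$$\tilde H^q(D)=\mathrm{Opt}\big(\{x\in F[D]:x\ge f(D)\}\big).$$
This is the hybrid algorithm with one change: the demands are divided by $q$ during the fairness phase. In effect, the operator inflates the reports on behalf of the users. On a single resource, a related guarantee, the smaller of the demand and a fraction of the equal split, is used in [11].

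*Theorem 6:* On every network and for $0<q\le1$, the rule $\tilde H^q$ is stable, is Pareto optimal, and has guarantee at least $1-q$. Its output is at least $qX^{MMF}(D)$ in the leximin order.

*Proof:* Let $X=\tilde H^q(D)$. Suppose that $X_d<D_d$ and $D'_d\ge X_d$. Since $f_d(D)\le X_d$, Lemma 1 shows that the new report leaves $f$ unchanged. A second application of Lemma 1, with $G=\{x\in F:x\ge f(D)\}$, shows that it leaves $X$ unchanged.

A vector of $F[D]$ that dominates $X$ also lies above $f(D)$, so $X$ is Pareto optimal.

Let $y=\mathrm{Opt}(F[D])$. The vector $\min\{D,f(D)+(1-q)y\}$ is in $F[D]$, and it is at least both $f(D)$ and $(1-q)y$. Hence $|X|\ge(1-q)T_{opt}(D)$.

Finally, $qX^{MMF}(D)\in(qF)[D]$. The leximin maximum of this set is $f(D)$, and $X\ge f(D)$. ■

By Corollary 2, this rule cannot be $q$-fair on all networks when $k\ge3$ and $q<1$.

## VI. Numerical illustration

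The values in this section are computed from the results above, without simulation.

Consider ten unit arcs in series, each with a one-arc commodity of unlimited demand. Add 980 commodities that use all ten arcs and have demand $0.001$. The optimal throughput is 10. Max-min fairness serves the long commodities in full and has throughput $0.98+10\times0.02=1.18$. The hybrid algorithm with $q=0.1$ reaches $9.118$.

Each long commodity has fair share $0.0105$, a tenth of which exceeds its demand. By Lemma 3, every strategyproof $0.1$-fair rule must serve all of them in full. Its throughput is then at most $1.18$, so the whole gain of the hybrid algorithm is lost.

Table I shows the best guarantees over all networks for the same value of $q$.

**TABLE I. Best guarantee of $0.1$-fair rules.**

| Commodities | $\theta=0.1$ (hybrid) | $\theta=0.5$ | Strategyproof | Stable |
|---|---|---|---|---|
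| 3 | 0.900 | 0.860 | 0.810 | between 0.7 and 0.81 |
| 10 | 0.900 | 0.672 | 0.387 | at most 0.2 |
| 50 | 0.900 | 0.503 | 0.006 | 0 |

## VII. Conclusion and Future Work

We have determined the worst-case throughput that is compatible with a given fraction of the max-min fair rates and a given degree of honesty. As the number of commodities grows, any fixed positive fairness promise limits the sum of the honesty and the throughput guarantee over all networks to one, and the hybrid algorithm attains this limit. An operator who needs exact strategyproofness can keep the factor $1-q$ by promising fair shares of a scaled network.

The algorithm of Fig. 1 may leave usable capacity idle. We do not know whether the guarantee $(1-q)^{k-1}$ can be attained by a strategyproof $q$-fair rule that is also Pareto optimal.

Two quantitative questions also remain. Our bounds for stable rules differ by up to $2q$. The exact trade-off for $k$ commodities is open when the network is undirected or each commodity has a single path.

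## References

[1] D. Bertsekas and R. Gallager, *Data Networks*. Prentice-Hall, 1992.

[2] D. Bertsimas, V. F. Farias, and N. Trichakis, "The price of fairness," *Operations Research*, vol. 59, no. 1, pp. 17–31, 2011.

[3] E. Danna, S. Mandal, and A. Singh, "A practical algorithm for balancing the max-min fairness and throughput objectives in traffic engineering," in *IEEE INFOCOM*, 2012.

[4] Y. Sprumont, "The division problem with single-peaked preferences: A characterization of the uniform allocation rule," *Econometrica*, vol. 59, no. 2, 1991.

[5] S. Barberà, M. O. Jackson, and A. Neme, "Strategy-proof allotment rules," *Games and Economic Behavior*, vol. 18, no. 1, 1997.

[6] S. Chandramouli and J. Sethuraman, "Groupstrategyproofness of the egalitarian mechanism for constrained rationing problems," arXiv:1107.4566, 2011.

[7] A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, and I. Stoica, "Dominant resource fairness: Fair allocation of multiple resource types," in *USENIX NSDI*, 2011.

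[8] D. C. Parkes, A. D. Procaccia, and N. Shah, "Beyond dominant resource fairness: Extensions, limitations, and indivisibilities," in *ACM EC*, 2012.

[9] Y. Lou and J. Luo, "The price of strategyproofness in fair multi-resource allocation for cloud computing," arXiv:2609.38034, 2026.

[10] N. Chen, X. Deng, and J. Zhang, "How profitable are strategic behaviors in a market?" in *ESA*, 2011.

[11] G. Fikioris, R. Agarwal, and É. Tardos, "Incentives in dominant resource fair allocation under dynamic demands," arXiv:2109.12401.

[12] P. Namyar, B. Arzani, S. Kandula, S. Segarra, D. Crankshaw, U. Krishnaswamy, R. Govindan, and H. Raj, "Solving max-min fair resource allocations quickly on large graphs," in *USENIX NSDI*, 2024.

[13] B. Radunović and J.-Y. Le Boudec, "A unified framework for max-min and min-max fairness with applications," *IEEE/ACM Transactions on Networking*, vol. 15, no. 5, 2007.

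[14] S. Dughmi and A. Ghosh, "Truthful assignment without money," in *ACM EC*, 2010.

[15] M. A. Satterthwaite and H. Sonnenschein, "Strategy-proof allocation mechanisms at differentiable points," *Review of Economic Studies*, vol. 48, no. 4, 1981.
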